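# Covert Throughput of Beampointing Channels with Long Block Memory and Feedback from the Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that hears the echo of an eavesdropper can locate it and steer around it, but the probing may itself be detected. We determine to first order how much can be sent in $n$ channel uses when both the probing and the data must be covert. The directions of the user and the eavesdropper are redrawn independently and uniformly every $L$ channel uses, where $n^{\kappa}\le L=o(n)$ for some $\kappa>0$. Their echoes are separable and are heard only by the base station. For the binary beampointing channel with a noisy detector at the eavesdropper, a positive covert rate is possible if and only if $L=\Omega(\sqrt n)$. For a fixed, peak-limited linear array with continuous directions and independent Gaussian noises, the threshold is $\sqrt n\ln n$. In both cases we find the exact leading term of the throughput below, at and above the threshold. It is achieved with strong secrecy and without a key. Without the eavesdropper's echo, the covert rate is zero.

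## I. Introduction

Directional transmission and joint communication and sensing (JCAS) suggest a natural defense against interception: sense the adversary, then keep the beam away from it. Li, Chen, Li and Caire [1] study this setting on the binary beampointing (BBP) channel of [2]. Directions are constant over blocks, and the base station (BS) receives backscatter from both the user and the eavesdropper. Related memoryless models appear in [3]. The scheme of [1] makes no use of the eavesdropper's feedback, yet for long blocks its secrecy rate is reported to be close to the ordinary capacity. This leaves open what sensing the eavesdropper is good for.

We show that it is decisive when the existence of the transmission must be hidden along with its content. Such covert communication normally obeys a square-root law and has rate zero [4]–[6]. Positive rates are possible when the transmitter is given channel state information [7], when it knows a null space of the adversary's channel, or when its array grows with the blocklength [8]. Sensing has been proposed as a way to obtain the missing knowledge [9], [10]. In [9], however, the radar is on under both hypotheses and serves as cover. If the BS must appear silent, the sensing has to be covert too, and covert sensing has a square-root law of its own [11], [12]. To our knowledge, the fundamental limit of this combined problem has not been determined.

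*Contributions.* We treat the BBP channel and a Gaussian array with unquantized directions, for $n^\kappa\le L=o(n)$.

1. We prove outer bounds for all adaptive strategies. For the array, the main step shows that sustaining a null of order $m$ requires depositing energy $(\ln L)/(2m\gamma)$ at the eavesdropper, to first order. Here $\gamma$ is the echo gain.
2. We give keyless, strongly secret JCAS schemes that meet these bounds. The array scheme starts with broad nulls and narrows them as it learns.
3. We obtain one formula for the throughput of both channels, and from it the thresholds $\sqrt n$ and $\sqrt n\ln n$.

The secrecy capacity at fixed $L$ without covertness is not addressed here.

Several tools come from earlier work. Lemma 2 is the standard argument of [5], [6]. The null refinement is a Schalkwijk–Kailath type iteration [13]. Its logarithmic cost resembles that of adaptive design [14], and learning a null through feedback appears in [15]. Hiding a pulse by its position follows [16], and the joint treatment of secrecy and covertness follows [17].

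*Organization.* Section II gives the models and preliminary results. Section III states the theorems and proves the outer and inner bounds. Section IV contains examples, and Section V concludes.

*Notations.* Information is in nats, $[n]=\{1,\dots,n\}$, $H_2$ is the binary entropy function, and $\|\cdot\|_p$ is the $L^p$ norm. The letter $c$ denotes constants that may change from line to line. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## II. System Model

There are $\ell$ blocks of $L$ slots, and $n=\ell L$. Throughout, $K\ge2$ and $\kappa,\delta>0$ are fixed, and
$$n\to\infty,\qquad n^\kappa\le L=o(n).\tag{1}$$
In each block, the user has direction $S$ and the eavesdropper has direction $T$. These are independent and uniform, and are redrawn in every block. In each slot the BS sends $X$, the user observes $Y$, and the eavesdropper observes $Z$. The BS receives the two echoes $F^{(l)},F^{(e)}$ with unit delay.

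**BBP channel.** Here $S,T\in[K]$, and $X\in\{0,1\}^K$ has at most $B\ge1$ ones. As in [1],
$$Y=F^{(l)}=X(S),\qquad F^{(e)}=X(T).$$
A noiseless eavesdropper would detect a single pulse with certainty. We therefore give it a memoryless detector with output $Z\sim Q_{X(T)}$. The laws $Q_0\ne Q_1$ are on a finite alphabet, and $Q_0$ has full support. Let $\chi=\sum_z(Q_1(z)-Q_0(z))^2/Q_0(z)$.

**Gaussian array.** Here $S,T\in\mathbb R/2\pi\mathbb Z$, and $X\in\mathbb C^K$ obeys the per-symbol constraint $\|X\|^2\le P$. Its beam pattern is $X(\theta)=K^{-1/2}\sum_{k=0}^{K-1}X_ke^{\mathrm ik\theta}$, and
$$
\begin{aligned}
Y&=X(S)+N_1,& F^{(l)}&=\sqrt{\gamma'}\,e^{\mathrm i\psi'}X(S)+N_3,\\
Z&=X(T)+N_2,& F^{(e)}&=\sqrt{\gamma}\,e^{\mathrm i\psi}X(T)+N_4.
\end{aligned}
$$
All noises are independent $\mathcal{CN}(0,1)$, and $P,\gamma,\gamma'>0$ are fixed. The reflection phases $\psi,\psi'$ are unknown, independent and uniform, and are redrawn in every block. For this model put $Q_0=\mathcal{CN}(0,1)$ and $\chi=1$.

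### A. Definitions

A code maps a uniform message $W\in[M]$, private randomness and past echoes to the next input. The user decodes from $(Y^n,S^\ell)$. The eavesdropper knows the code and the block timing, and observes $(Z^n,T^\ell)$ only.

**Definition 1.** A sequence of codes is *$\delta$-covert* if its error probability tends to zero and, for all large $n$,
$$D(P_{Z^nT^\ell}\,\|\,Q_0^{\otimes n}\times P_{T^\ell})\le\delta .$$
It is *secret* if $I(W;Z^n,T^\ell)\to0$.

**Definition 2.** The *covert throughput* is $\mathsf T_n$ if both of the following hold.

- Every $\delta$-covert sequence has $\ln M\le(1+o(1))\mathsf T_n$, even if the BS and the user share an unlimited key.
- Some keyless, secret, $\delta$-covert sequence has $\ln M\ge(1-o(1))\mathsf T_n$.

We call $|X(T)|^2$ the *exposure* of a slot.

### B. Preliminary Results

Each channel will have a function $\Psi$ that gives the rate available after a given normalized exposure. Let $\Psi\not\equiv0$ be concave, nondecreasing, Lipschitz and eventually constant on $[0,\infty)$, with $\Psi(0)=0$ and maximum $\Psi_\infty$. Define
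$$V(\tau)=\max_{0\le r\le\Psi_\infty}\Big\{r-\frac{A(r)^2}{\tau^2}\Big\},\qquad A(r)=\int_0^\infty\sqrt{(r-\Psi(u))^+}\,du .\tag{2}$$

**Lemma 1.** $V(\tau)$ is the maximum of $\int_0^1\Psi(u(x))\,dx$ over nondecreasing, absolutely continuous $u$ with $u(0)=0$ and $\int_0^1u'^2\le\tau^2$. Some maximizer is Lipschitz and does not exceed the first point where $\Psi=\Psi_\infty$. Moreover, $V$ is concave and nondecreasing, $V(\tau)\sim\Psi'(0)\tau/\sqrt3$ as $\tau\to0$, and $V(\tau)\to\Psi_\infty$ as $\tau\to\infty$.

*Proof.* For feasible $u$, put $r=\Psi(u(1))$. By Cauchy–Schwarz,
$$A(r)^2=\Big(\int_0^1u'\sqrt{r-\Psi(u)}\Big)^2\le\tau^2\Big(r-\int_0^1\Psi(u)\Big),$$
so $\int\Psi(u)\le V(\tau)$.

Conversely, let $r$ attain (2). Then $r>0$, because $A(r)=O(r^{3/2})$ near zero. Optimality gives $A(r)^2-A(r-h)^2\le h\tau^2$. Also $A(r)-A(r-h)\ge\frac h2\int_{\Psi\le r-h}(r-\Psi)^{-1/2}$. Letting $h\downarrow0$ yields
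$$A(r)\int_{\Psi<r}(r-\Psi)^{-1/2}\le\tau^2.$$
Hence the solution of $u'=\tau^2A(r)^{-1}\sqrt{r-\Psi(u)}$ reaches the level $\Psi=r$ by time 1. Hold it constant afterwards. It has $\int u'^2=\tau^2$ and $\int\Psi(u)=r-A(r)^2/\tau^2$.

Concavity follows by averaging paths. Next, $\int\Psi(u)\le\Psi'(0)\int(1-x)u'\le\Psi'(0)\tau/\sqrt3$, and $u'=\sqrt3\,\tau(1-x)$ attains this to first order. Taking $r=\Psi_\infty$ gives the last limit. ∎

In particular, $V(\tau)\asymp\bar\tau:=\min(\tau,1)$, and $V(a\tau)\le aV(\tau)$ for $a\ge1$.

In all outer bounds, $X^L,Y^L,S,T$ refer to a uniformly chosen block, and $\rho_j=\mathbb E|X_j(T)|^2$ is the mean exposure of slot $j$.

**Lemma 2.** Every $\delta$-covert sequence satisfies
$$\sum_{j=1}^L\rho_j^2\le(1+o(1))\frac{2\delta}{\chi\ell},\qquad \sum_{j=1}^L\rho_j=O(L/\sqrt n).$$

*Proof.* In the binary model let $d(\rho)=D(\rho Q_1+(1-\rho)Q_0\|Q_0)$. In the Gaussian model let $d(\rho)=\rho-\ln(1+\rho)$. An output with mean exposure $\rho$ has divergence at least $d(\rho)$ from $Q_0$; in the Gaussian case this is the maximum entropy bound. Divergence from a product law is superadditive and $d$ is convex, so $\ell\sum_jd(\rho_j)\le\delta$. Thus $\max_j\rho_j\to0$. Now use $d(\rho)\sim\chi\rho^2/2$ and Cauchy–Schwarz. ∎

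**Proposition 1.** Suppose the BS does not receive $F^{(e)}$. Even if it knows $S^\ell$ in advance, $\ln M=O(\sqrt n\ln n)$ for the BBP channel and $\ln M=O(\sqrt n)$ for the array.

*Proof.* The input is independent of $T$, so $\mathbb E|X_j(S)|^2\le\mathbb E\|X_j\|^2=K\rho_j$. By Lemma 2, this averages to $O(n^{-1/2})$. The user's information per slot is therefore at most $H_2(O(n^{-1/2}))$ or $O(n^{-1/2})$, respectively. Apply Fano's inequality. ∎

## III. Main Results

For the BBP channel put
$$h_k=\frac{k(2K-k+1)}{2K^2},\qquad \sigma_k=\frac{k(2K-k-1)}{K^2}.$$
Let $\Psi_{\rm b}$ interpolate the points $(h_k,\sigma_k\ln2)$, $0\le k\le K-1$, linearly, and be constant afterwards. Its slopes $\frac{2(K-k)}{K-k+1}\ln2$ decrease in $k$, so it is concave. Let $V_{\rm b}$ be given by (2).

**Theorem 1.** Under (1), for every $B\ge1$, the covert throughput of the BBP channel is
$$nV_{\rm b}(\tau),\qquad \tau=\sqrt{\frac{2\delta}{\chi}}\;\frac{L}{\sqrt n}.$$

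For the array and $m\in[K]$, let $\mathcal V_m(\theta)$ be the space of vectors $x$ for which $\sum_kx_kz^k$ is divisible by $(z-e^{\mathrm i\theta})^m$. These are the beams with a null of order $m$ at $\theta$. The space $\mathcal V_K=\{0\}$ represents silence. Let $C(p)$ be the capacity of $Y=U+N$, $N\sim\mathcal{CN}(0,1)$, under $|U|^2\le p$. Define
$$G_m(\phi)=\max\{|x(\phi)|^2:x\in\mathcal V_m(0),\ \|x\|\le1\},\qquad R_m(\phi)=C(PG_m(\phi)).$$
Put $w_m=1/(2m)$ for $m<K$ and $w_K=0$, and let
$$\Psi_{\rm g}(u)=\sup\{\mathbb E R_{\mathsf m}(\Phi):\mathbb Ew_{\mathsf m}\le u\}.\tag{3}$$
Here $\Phi$ is uniform on the circle, and the supremum is over random indices $\mathsf m\in[K]$ jointly distributed with $\Phi$. This function is concave, is constant for $u\ge1/2$, and has $\Psi_{\rm g}'(0)=\max_{m<K,\phi}2mR_m(\phi)$. Let $V_{\rm g}$ be given by (2).

**Theorem 2.** Under (1), the covert throughput of the Gaussian array is
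$$nV_{\rm g}(\tau),\qquad \tau=\gamma\sqrt{2\delta}\;\frac{L}{\sqrt n\,\ln L}.$$

Lemma 1 turns these formulas into thresholds.

**Corollary 1.** Under (1), the covert rate is bounded away from zero if and only if $L=\Omega(\sqrt n)$ for the BBP channel, and if and only if $L=\Omega(\sqrt n\ln n)$ for the array. If $\tau\to0$, the respective throughputs are
$$2\ln2\,\Big(1-\frac1K\Big)\sqrt{\frac{2\delta}{3\chi}}\;L\sqrt n\qquad\text{and}\qquad \gamma\,\Psi_{\rm g}'(0)\sqrt{\frac{2\delta}{3}}\;\frac{L\sqrt n}{\ln L}.$$
If $\tau\to\infty$, the rates tend to $(1-1/K)\ln2$ and $\mathbb ER_1(\Phi)$, the zero-forcing rates with both directions known.

In both models, (1) implies $\bar\tau\ge n^{-1/2}$ for large $n$, $\ell\bar\tau\to\infty$, and $L\ln n/\sqrt n=o(L\bar\tau)$. We use these facts without further comment.

### A. Outer Bound

#### 1) BBP channel

Let $j^*$ be the first slot of the block in which $X(S)=1$ and $X(T)=0$, with $j^*=\infty$ if there is none. We claim that
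$$\mathbb P(j^*\le j)\ln2\le\Psi_{\rm b}(\rho_1+\dots+\rho_j).\tag{4}$$

Condition on the block index, the message, the key, the private randomness and all earlier blocks. The encoder is then deterministic, and $(S,T)$ is still uniform. Run it for $j$ slots on all-zero echoes. Suppose this run illuminates $k$ directions, and let $t(s)$ be the first slot in which it illuminates $s$, with $t(s)=\infty$ if it never does. Within the first $j$ slots, the true run agrees with this one up to and including slot $\min(t(S),t(T))$.

The event $j^*\le j$ requires that $S\ne T$ and that at least one of them is among the $k$ directions. This has probability $\sigma_k$. The eavesdropper is illuminated whenever $t(T)<\infty$ and $t(T)\le t(S)$. This has probability at least $\sum_{a=1}^k(K-a+1)/K^2=h_k$. Since $\sigma_K=\sigma_{K-1}$, (4) holds conditionally for every $k$. Jensen's inequality removes the conditioning.

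Before slot $j^*$, $Y_j=1$ forces $X_j(T)=1$. Hence
$$H(Y^L)\le H(j^*)+\sum_jH_2(\rho_j)+\sum_j\mathbb P(j^*\le j)\ln2 .$$
By (4) and Lemma 2, $\mathbb P(j^*\le L)=O(\bar\tau)$, so $H(j^*)=O(\bar\tau\ln n)$. The second term is $O(L\ln n/\sqrt n)$. Both are $o(L\bar\tau)$.

Let $u$ be piecewise linear with $u(j/L)=\rho_1+\dots+\rho_j$. Lemma 2 gives $\int u'^2=L\sum_j\rho_j^2\le(1+o(1))\tau^2$. By monotonicity,
$$\sum_j\Psi(u(j/L))\le L\int_0^1\Psi(u)+\Psi(u(1)).\tag{5}$$
Lemma 1 now gives $H(Y^L)\le(1+o(1))LV_{\rm b}(\tau)$. Since $H(Y^n)\le\ell H(Y^L)$, Fano's inequality proves the outer bound of Theorem 1. ∎

#### 2) Gaussian array

For vectors $x_1,\dots,x_j$, let
$$e_m(\theta)=\sum_{s\le j}\operatorname{dist}^2(x_s,\mathcal V_m(\theta)).$$
Then $e_1\le\dots\le e_K$. Here $e_1(\theta)=\sum_s|x_s(\theta)|^2$ is the energy received at $\theta$, and $e_K$ is the energy transmitted. The next lemma shows that a low-order null protects only a narrow set of directions.

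**Lemma 3.** Let $\theta$ be uniform, $1\le m<K$ and $a,\lambda>0$. For some $c$ depending only on $K$,
$$\mathbb E\big[e^{-\lambda e_1(\theta)}\,\mathbf 1\{e_{m+1}(\theta)>a\}\big]\le c\,(\lambda a)^{-w_m}.$$

*Proof.* It suffices to show that $\mathbb P(e_1\le y,\ e_{m+1}>a)\le c(y/a)^{w_m}$, and then to integrate against $\lambda e^{-\lambda y}dy$. We may assume that $y/a$ is small.

The $e_m$ depend only on $\sum_sx_sx_s^*$, which is a sum of at most $K$ rank-one matrices $vv^*$. On the event in question, one of these $v$ satisfies $|v(\theta)|^2\le y$ and $\operatorname{dist}^2(v,\mathcal V_{m+1}(\theta))>a/K$.

Let $p$ be the polynomial of $v$, let $z=e^{\mathrm i\theta}$, and let $d$ be the distance from $z$ to the nearest root of $p$. Differentiating the factored form of $p$ gives $|p^{(k)}(z)|\le(K/d)^k|p(z)|$. Subtracting from $p$ its Taylor polynomial of degree $m$ at $z$ leaves an element of $\mathcal V_{m+1}(\theta)$. Therefore
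$$a/K<c\,y\max(1,d^{-2m}),$$
which forces $d\le c(y/a)^{w_m}$. The $K$ polynomials have fewer than $K^2$ roots in total, and the bound follows. ∎

*Step 1: information costs exposure.* Let $\Omega$ contain the block index, message, key, private randomness, earlier blocks, $S,\psi,\psi'$ and the noise in the user's echo. Then $\Omega$ is independent of $T$, and $X_s$ is a function of $\Omega$ and the earlier values of $F^{(e)}$. By the chain rule,
$$I(T;X^j)\le\sum_{s<j}\ln(1+\gamma\rho_s)\le\gamma\sum_{s\le j}\rho_s .$$
The Donsker–Varadhan inequality then gives
$$\mathbb Ef(X^j,T)\le\gamma\sum_{s\le j}\rho_s\quad\text{whenever }\ \mathbb E_\theta e^{f(x^j,\theta)}\le1\ \text{ for all }x^j.\tag{6}$$

*Step 2: nulls cost information.* Fix $\varepsilon\in(0,1/2)$. In the rest of this proof, $O(\cdot)$ constants do not depend on $\varepsilon$. Write $e_m^j$ for $e_m(T)$ computed from $X_1,\dots,X_j$. Let $m_j$ be the largest $m$ with $e^j_m\le\varepsilon L$, and let $m_j=1$ if there is none. The sequence $m_j$ is nonincreasing. Take
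$$f=(1-\varepsilon)w_{m_j}\ln L-\varepsilon e_1^j .$$
If $x^j$ has energy at most $\varepsilon L$, then $m_j=K$ and $f\le0$ for every $\theta$. Otherwise $m_j<K$ for every $\theta$, and $m_j=m$ implies $e_{m+1}^j>\varepsilon L$. Lemma 3 then gives, for large $L$,
$$\mathbb E_\theta e^f\le c\sum_{m<K}L^{(1-\varepsilon)w_m}(\varepsilon^2L)^{-w_m}\le1 .$$
By (6),
$$\mathbb Ew_{m_j}\le u(j/L):=\frac{\gamma+\varepsilon}{(1-\varepsilon)\ln L}\sum_{s\le j}\rho_s .\tag{7}$$
By Lemma 2, the linear interpolant satisfies $\int u'^2\le(1+O(\varepsilon)+o(1))\tau^2$.

*Step 3: blocks of low energy.* Call a block *quiet* if its energy $\mathcal E=\sum_j\|X_j\|^2$ is at most $\varepsilon L$, that is, if $m_L=K$. By (7), a block is non-quiet with probability $O(\bar\tau)$. We also need
$$\mathbb E[\mathcal E\,\mathbf 1\{\text{quiet}\}]=O(\varepsilon L\bar\tau).\tag{8}$$

Let $g(x^L)=-\ln\mathbb E_\theta e^{-e_1(\theta)}\ge0$. If $x^L$ has energy $2\varepsilon L$, Lemma 3 with $m=K-1$ gives $g\ge(\ln L)/(2K)$ for large $L$. The map $t\mapsto g(\sqrt t\,x^L)$ is concave and vanishes at zero. So on quiet blocks,
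$$g\ge\frac{\mathcal E\ln L}{4K\varepsilon L}.$$
Applying (6) to $f=g-e_1$ gives $\mathbb Eg\le(1+\gamma)\sum_j\rho_j=O(\tau\ln L)$. Together with the trivial bound $\varepsilon L$, this proves (8).

*Step 4: the rate.* Let $q_p$ be the capacity-achieving output density for $C(p)$. The standard optimality condition [18] states that $D(\mathcal{CN}(x,1)\|q_p)\le C(p)$ for $|x|^2\le p$. The gradient of $-\ln q_p$ at $y$ is $2(y-\mathbb E[U|Y=y])$. Hence, for $p\le P$, this divergence is $4\sqrt P$-Lipschitz in $x$ on $|x|^2\le P$. In particular, $C$ is continuous.

The user's noise is not fed back, so the information about $W$ is at most $\ell I(X^L;Y^L|S,T)$. Conditioning on the null orders gives
$$I(X^L;Y^L|S,T)\le H(m_1,\dots,m_L)+\sum_j\mathbb E\,D\big(\mathcal{CN}(X_j(S),1)\,\|\,q_{PG_{m_j}(S-T)}\big).\tag{9}$$
A monotone sequence $(m_j)$ has at most $(L+1)^K$ possible values, and it is identically $K$ on quiet blocks. Its entropy is therefore $O(\bar\tau\ln n)=o(L\bar\tau)$.

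On a quiet block, the divergences in (9) sum to at most $\mathcal E$. On any other block, let $d_j=\operatorname{dist}(X_j,\mathcal V_{m_j}(T))$. Projecting $X_j$ on this space shows that the $j$-th divergence is at most $R_{m_j}(S-T)+4\sqrt P\,d_j$. Grouping slots by the value of $m_j$ gives $\sum_jd_j^2\le K\varepsilon L+e_1^L$. Since $d_j\le\sqrt\varepsilon+d_j^2/\sqrt\varepsilon$,
$$\sum_jd_j\le(K+1)\sqrt\varepsilon\,L+e_1^L/\sqrt\varepsilon .$$
Moreover $\mathbb Ee_1^L=\sum_j\rho_j=o(L\bar\tau)$.

The angle $S-T$ is uniform, so (3) and (7) give $\mathbb ER_{m_j}(S-T)\le\Psi_{\rm g}(u(j/L))$. Combining this with (5), (8) and Lemma 1,
$$I(X^L;Y^L|S,T)\le(1+O(\sqrt\varepsilon)+o(1))\,LV_{\rm g}(\tau).$$
Fano's inequality and $\varepsilon\to0$ prove the outer bound of Theorem 2. ∎

### B. Inner Bound

For each model it suffices to prove the following.

**Claim.** Fix $\tau_0>0$ and $\eta\in(0,1)$. Let $\alpha=\alpha_n\in(0,1]$ satisfy $\alpha\asymp\bar\tau$ and $\alpha\tau_0\le(1-\eta)\tau$. Then there are keyless, secret, $\delta$-covert codes with $\ln M\ge(1-\eta)n\alpha V(\tau_0)$.

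Indeed, pass to a subsequence on which $\tau$ has a limit in $[0,\infty]$. If the limit is zero, take $\tau_0$ small and $\alpha=(1-\eta)\tau/\tau_0$. Otherwise take $\alpha=1$, and let $\tau_0$ approach $1-\eta$ times the limit from below. Lemma 1 and a diagonal argument with $\eta\to0$ give the inner bounds.

In both schemes, each block is *active* independently with probability $\alpha$, and the BS is silent in the other blocks. This choice is private. The path $u$ is the maximizer of Lemma 1 for $\tau_0$.

We use two inequalities. First, $(1+x)\ln(1+x)\le x+x^2/2+|x|^3$ for $x\ge-1$. So a law with likelihood ratio $\Lambda$ has divergence
$$D\le\tfrac12\|\Lambda-1\|_2^2+\|\Lambda-1\|_4^3,\tag{10}$$
with norms taken under the reference law. Second, Burkholder's and Minkowski's inequalities give, for martingale differences $\Delta_j$,
$$\Big\|\sum_j\Delta_j\Big\|_4^2\le c\sum_j\|\Delta_j\|_4^2.\tag{11}$$

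#### 1) BBP channel

**Algorithm 1 (one active block).**

1. Draw a uniform ordering of $[K]$ and a uniform $\omega\in(0,1)$.
2. For $k=1,\dots,K-1$, illuminate the $k$-th direction alone in the first slot $j$ with $u(j/L)\ge h_{k-1}+\omega(h_k-h_{k-1})$, if such a slot exists. Stop at the first nonzero echo.
3. If both receivers echo, stay silent. If only the eavesdropper echoes, illuminate the other directions one at a time until the user echoes.
4. Once the user has echoed alone, send it one more pulse in the next slot. Then send uncoded message bits in its direction until the block ends.

Since $u$ is Lipschitz, the probes fall in distinct slots for large $L$. The user recognizes data by the prefix $0\cdots011$.

Given $T$, and given that probe $k$ has a slot, the probe is sent and hits the eavesdropper with probability $(K-k+1)/K^2=h_k-h_{k-1}$. It is sent and returns exactly one echo with probability $\sigma_k-\sigma_{k-1}$. Now average over $\omega$. By slot $j$ of an active block, the eavesdropper has been hit with probability $u(j/L)$. A probe has returned exactly one echo with probability $\Psi_{\rm b}(u(j/L))/\ln2$.

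The numbers of bits carried by the blocks are i.i.d., with mean at least $\alpha(LV_{\rm b}(\tau_0)/\ln2-O(1))$ and second moment at most $\alpha L^2$. As $\ell\alpha\to\infty$, Chebyshev's inequality shows that the whole message is delivered with probability tending to one. Dummy bits follow the message.

The eavesdropper is hit at most once per block, and never by data, so the leakage is exactly zero. Given $T$, the likelihood ratio of a block is
$$\Lambda=1+\sum_j\rho_j\Big(\frac{Q_1(Z_j)}{Q_0(Z_j)}-1\Big),\qquad\rho_j=\alpha\big(u(\tfrac jL)-u(\tfrac{j-1}L)\big).$$
Thus $\|\Lambda-1\|_2^2\le\chi\alpha^2\tau_0^2/L$, and $\|\Lambda-1\|_4=O(\alpha/\sqrt L)$ by (11). By (10), the total divergence is at most $(1+o(1))\delta(\alpha\tau_0/\tau)^2\le\delta$. This proves the Claim and Theorem 1. ∎

#### 2) Gaussian array

We fix a large integer $J$ and a small $\mu\in(0,1/8)$. Constants may depend on them, except in terms written $O(\mu)$ or $O(1/J)$.

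*Step 1: a schedule of null orders.* Divide the circle into $J$ equal arcs with midpoints $\phi_b$. Let $\Psi_J$ be (3) with $\Phi$ uniform on the midpoints. Then $\Psi_J\to\Psi_{\rm g}$ uniformly as $J\to\infty$.

For each arc $b$, form the upper concave envelope of the points $(w_m,R_m(\phi_b))$. The allocation problem defining $\Psi_J$ is solved by traversing the segments of all these envelopes in order of decreasing slope. A partly traversed segment is realized by comparing the traversed fraction with one uniform variable $\omega$. This gives indices $m(v;b,\omega)$, nonincreasing in $v\in[0,1/2]$, with mean weight $v$ and mean rate $\Psi_J(v)$.

Divide the block into $J$ windows of $\lfloor L/J\rfloor$ slots. Assign to window $k$ the order $m_k=m(u(\frac{k-1}J);b,\omega)$, so that $m_1=K$. By Cauchy–Schwarz,
$$J\sum_{k\ge2}(\mathbb Ew_{m_k}-\mathbb Ew_{m_{k-1}})^2\le\tau_0^2.\tag{12}$$
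Window $k\ge2$ is a *refinement window* if $m_k<m_{k-1}$, and a *data window* if $m_k=m_{k-1}<K$. There are at most $K-1$ refinement windows. Hence
$$\frac1J\sum_k\mathbb E\big[R_{m_k}(\phi_b)\mathbf 1\{k\text{ is a data window}\}\big]\to V_{\rm g}(\tau_0)\quad\text{as }J\to\infty.\tag{13}$$

*Step 2: the scheme.* Put $z=e^{\mathrm iT}$, $L'=L/\sqrt{\ln L}$ and $a_s=(1-\mu)^{-s/2}$. Let $s_K=0$. For $m<K$, let $s_m$ be the least $s$ with $a_s^{2m}\ge L'$.

For each $m<K$ and each arc $b$, choose $v_{m,b}\in\mathcal V_m(0)$ with $\|v_{m,b}\|^2\le P$ and $v_{m,b}(\phi_b)=g_{m,b}:=\sqrt{PG_m(\phi_b)}$. Choose a circularly symmetric law of $U$ on the unit disc such that $g_{m,b}U$ achieves $R_m(\phi_b)$. Such a law exists by concavity of mutual information.

A codeword contains an independent symbol with this law for every slot and every pair $(m,b)$. The codebook $\mathcal C$ has $M'$ independent codewords per message, and the BS picks one of them at random. Every probe below is multiplied by a fresh uniform phase, which the BS removes from the echoes.

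**Algorithm 2 (one active block).**

1. *Coarse estimation.* In the two halves of window 1, send constant multiples of the patterns $1$ and $e^{\mathrm i\theta}$, each with total exposure $\sqrt{\ln L}$. The phases of the matched-filter outputs give estimates $\hat\psi,\hat S,\hat T$. Let $b$ be the arc containing $\hat S-\hat T$, draw $\omega$, and set $\tilde z_0=1$.

2. *Refinement.* In a window that passes from order $m$ to order $m'$, run stages $s=s_m,\dots,s_{m'}-1$. Stage $s$ lasts
$$n_s=\Big\lfloor\frac{(1-\mu)L}{J(s_{m'}-s_m)}\Big\rfloor+\Big\lceil\frac{2Ka_s^2}{P}\Big\rceil$$
slots. It sends the pattern $a_sn_s^{-1/2}(e^{\mathrm i\theta}-\hat z_s)$, where $\hat z_s=\tilde z_s/|\tilde z_s|$. The matched-filter output is
$$O_s=\sqrt\gamma\,e^{\mathrm i(\psi-\hat\psi)}a_s(z-\hat z_s)+\nu_s,$$
with $\nu_s$ i.i.d. $\mathcal{CN}(0,1)$. If $|O_s|>\ln L$, abort and stay silent for the rest of the block. Otherwise set
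$$\tilde z_{s+1}=(1-\mu)\tilde z_s+\mu\Big(\hat z_s+\frac{O_s}{\sqrt\gamma\,a_s}\Big).$$

3. *Data.* In a data window of order $m$, send the pattern $U\,v_{m,b}(\theta-\arg\hat z_{s_m})$, where $U$ is the codeword symbol for this slot and $(m,b)$. Ignore the echoes.

The second term of $n_s$ enforces the power constraint. These terms sum to $O(L')=o(L)$, so the stages fit in their window. The coarse estimates are consistent.

Let $\Theta=(b,m_1,\dots,m_J)$ in an active block, with a separate value for inactive blocks. The estimate $\hat S$ is uniform and independent of $(T,\hat T)$. So $b$ is uniform given $T$, as Step 1 requires.

*Step 3: exposure during refinement.* Define
$$\mathcal G=\{|e^{\mathrm i(\psi-\hat\psi)}-1|\le\mu\},\qquad\mathcal H=\{|\nu_s|\le\ln L\text{ for all }s\le s_1\},$$
where unused $\nu_s$ are drawn independently. Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le e^{-c\sqrt{\ln L}}$ in an active block, and $\mathbb P(\mathcal H^c)=O(e^{-\ln^2L}\ln L)$.

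**Lemma 4.**

(a) Condition on $T,\psi$ and on an outcome of window 1 in $\mathcal G$, and suppress the abort rule. Then every moment of $a_s|z-\hat z_s|$ is bounded in $s$, and
$$\mathbb E\,a_s^2|z-\hat z_s|^2\le(1+O(\mu))\frac{\mu}{2\gamma}+\epsilon_s,$$
where $\epsilon_s\to0$. These bounds are uniform in the conditioning and in $L$.

(b) On $\mathcal H$, $a_s|z-\hat z_s|\le c\ln L$ for every $s$ reached without an abort.

*Proof.* (a) Let $\xi_s=\sqrt\gamma\,a_s(z-\tilde z_s)$. Since $\hat z_s$ is the point of the circle nearest to $\tilde z_s$, we have $|z-\hat z_s|\le2|z-\tilde z_s|$. The update therefore reads
$$\xi_{s+1}=\sqrt{1-\mu}\,\xi_s+\frac{\mu}{\sqrt{1-\mu}}(\zeta_s-\nu_s),\qquad|\zeta_s|\le2\mu|\xi_s| .$$
Apart from the noise term, this contracts every $L^p$ norm by a factor of at most $1-\mu/2+3\mu^2<1$. So all moments are bounded.

Let $\xi_s^\circ$ follow the same recursion with $\zeta_s=0$. It is Gaussian and converges to $\mathcal{CN}(0,\mu/(1-\mu))$. Moreover,
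$$\|\xi_{s+1}-\xi^\circ_{s+1}\|_2\le(1-\tfrac\mu2+3\mu^2)\|\xi_s-\xi_s^\circ\|_2+3\mu^2\|\xi_s^\circ\|_2,$$
so $\limsup_s\|\xi_s-\xi_s^\circ\|_2=O(\mu^{3/2})$. Projection on the circle removes the radial error to first order:
$$\sqrt\gamma\,a_s|z-\hat z_s|\le|\operatorname{Im}(\bar z\xi_s)|+c|\xi_s|^2/a_s .$$
The imaginary part carries half of the limiting variance, which proves (a).

(b) The case $s=0$ is clear. If stage $s$ does not abort, then $\sqrt\gamma\,a_s|z-\hat z_s|\le2\ln L$ on $\mathcal H$. Also $\tilde z_{s+1}=r\hat z_s+\mu O_s/(\sqrt\gamma a_s)$ with $r\ge\mu$. Hence $|\hat z_{s+1}-\hat z_s|\le2\ln L/(\sqrt\gamma a_s)$, and (b) follows because $a_{s+1}\le2a_s$. ∎

There are $O(\ln L)$ stages. By (a) and Markov's inequality, an active block aborts with probability $o(1)$.

*Step 4: covertness, averaged over the codebook.* Condition on $T$ and $\mathcal H$, and let $p_j=|X_j(T)|^2$. A data beam of order $m$ has power gain at most $c|z-\hat z_{s_m}|^{2m}$ toward $T$. By Lemma 4(b), these gains and all the $p_j$ are at most
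$$\bar p=c(\ln L)^{2K}/L.$$

In an active block, three contributions to $\mathbb Ep_j$ are $o(\ln L/L)$:

- window 1 contributes $O(\sqrt{\ln L}/L)$;
- data slots on $\mathcal G$ contribute $O(1/L')$, by Lemma 4(a);
- the event $\mathcal G^c$ contributes $O(\bar p\,e^{-c\sqrt{\ln L}})$.

A refinement from $m$ to $m'$ has at most $2(w_{m'}-w_m)\mu^{-1}\ln L+1$ stages. On $\mathcal G$, a slot of its stage $s$ therefore has mean exposure at most
$$(1+O(\mu)+o(1))\frac{J(w_{m'}-w_m)\ln L}{\gamma L}+\frac{2\epsilon_s}{n_s}.$$
The last term is negligible in mean square, since $\sum_s\epsilon_s^2/n_s=o(\ln^2L/L)$. Averaging over $\Theta$ and using (12),
$$\sum_j(\mathbb Ep_j)^2\le(1+O(\mu)+o(1))\frac{\alpha^2\tau_0^2\ln^2L}{\gamma^2L}.\tag{14}$$

Given $(p_j)$, the phases of the $X_j(T)$ are independent and uniform. The likelihood ratio of the block is thus
$$\Lambda=\mathbb E_{(p_j)}\prod_j\Lambda_{p_j}(Z_j),\qquad\Lambda_p(y)=e^{-p}I_0(2\sqrt p\,|y|),$$
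where $I_0$ is the modified Bessel function. Under $Q_0$, $\mathbb E\Lambda_p\Lambda_{p'}=I_0(2\sqrt{pp'})\le e^{pp'}$. Let $(p_j')$ be an independent copy of $(p_j)$. As $L\bar p^2\to0$,
$$\|\Lambda-1\|_2^2\le\mathbb Ee^{\sum_jp_jp_j'}-1\le(1+o(1))\sum_j(\mathbb Ep_j)^2.$$

For $p\le1$ we have $|\partial_p\Lambda_p(y)|\le(1+|y|^2)e^{2|y|}$. So $\|\Lambda_p-1\|_4=O(p)$ and $\mathbb E\Lambda_p^4=1+O(p^2)$. Applying (11) to the partial products gives $\|\prod_j\Lambda_{p_j}-1\|_4=O(\sqrt L\bar p)$. The product equals 1 in inactive blocks. By Minkowski's inequality,
$$\|\Lambda-1\|_4^3=O\big((\alpha\sqrt L\bar p)^3\big)=o(\alpha^2/L).$$

By convexity, removing the conditioning on $\mathcal H$ adds at most $nP\,\mathbb P(\mathcal H^c)=o(1)$ to the total divergence. The blocks are independent after averaging over $\mathcal C$. So (10) and (14) give, for small $\mu$ and large $n$,
$$D(P_{Z^nT^\ell}\|Q_0^{\otimes n}\times P_{T^\ell})\le(1+O(\mu))\,\delta\,(\alpha\tau_0/\tau)^2+o(1)\le(1-\eta)\delta.\tag{15}$$

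*Step 5: reliability.* Let $\ln M'=\lambda\sim\eta n\alpha V_{\rm g}(\tau_0)/8$. For a data slot with nominal gain $g=g_{m,b}$, define
$$\imath(U,y)=\ln\frac{\pi^{-1}e^{-|y-gU|^2}}{q_{g^2}(y)} .$$
This is $4g$-Lipschitz in $y$ and satisfies $|\imath|\le4g|y|+g^2$. The user does not know $\Theta$. It scores each block of a codeword by
$$\mathsf q=\sum_\vartheta\mathbb P(\Theta=\vartheta)\exp\Big(\sum_{j\text{ a data slot of }\vartheta}\imath(U_j,Y_j)\Big).$$
It outputs the unique codeword whose product of scores exceeds $MM'e^{\lambda}$. For a codeword independent of $Y^n$, this product has mean 1. So wrong codewords cause an error with probability at most $e^{-\lambda}$.

For the transmitted codeword, lower bound $\mathsf q$ by the term of the true $\Theta$. Unless the block aborts, the true gain is $v_{m,b}(S-\arg\hat z_{s_m})$. It is independent of the codeword, and with probability $1-o(1)$ it is within $O(1/J)$ of $g_{m,b}$. Given $\Theta$, each $\imath$ therefore has mean at least $R_m(\phi_b)-O(1/J)-o(1)$, and it has bounded second moment. The term $\ln\mathbb P(\Theta)$ has first and second moments $O(\alpha\ln^2n)$.

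By (13), for large $J$ the resulting lower bound on $\ln\mathsf q$ has mean at least $(1-\eta/2)\alpha LV_{\rm g}(\tau_0)$. Its second moment is $O(\alpha L^2)$. Since $\ell\alpha\to\infty$, Chebyshev's inequality shows that the error probability vanishes for $M=\lceil\exp((1-\eta)n\alpha V_{\rm g}(\tau_0))\rceil$.

*Step 6: secrecy and choice of the codebook.* Let $\Gamma$ contain the directions, schedules, probes and data beams of all blocks. It is independent of $(W,\mathcal C)$. Given $\Gamma$, the eavesdropper sees $Z_j=\beta_jU_j+N_{2,j}$ in data slots, with $\beta_j$ known. Its other observations do not depend on the codeword.

Let $\jmath$ be the information density between the transmitted codeword and $Z^n$, given $\Gamma$. Applying Jensen's inequality to the other $M'-1$ codewords of the same message, as in [17], gives
$$I(W,\mathcal C;Z^n|\Gamma)\le\mathbb E\ln(1+e^{\jmath-\lambda})\le e^{-\lambda/2}+\mathbb E(\jmath-\lambda/2)^+.\tag{16}$$

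Given $\Gamma$, the terms of $\jmath$ are independent, with means in $[0,|\beta_j|^2]$ and variances $O(|\beta_j|^2)$. In one block, $\sum_j|\beta_j|^2$ is zero if the block is inactive, at most $L\bar p$ on $\mathcal H$, and always at most $LP$. Hence the mean and the variance of $\jmath$ are both $O(\ell\alpha(\ln L)^{4K})=o(\lambda)$. Using $(x-t)^+\le x^2/(4t)$, the last term of (16) is at most $\operatorname{Var}(\jmath)/\lambda$ for large $n$. So (16) tends to zero.

It follows that $I(W,\mathcal C;Z^n,T^\ell)\to0$, so the mean leakage over codebooks vanishes. The mean divergence equals the left side of (15) plus $I(\mathcal C;Z^n,T^\ell)$, which is at most $(1-\eta)\delta+o(1)$. By Markov's inequality, a fraction $\eta-o(1)$ of the codebooks have divergence at most $\delta$. All but a vanishing fraction have vanishing error and leakage. Some codebook has all three properties, which proves the Claim and Theorem 2. ∎

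## IV. Numerical Examples

If $\Psi(u)=\Psi_\infty\min(u/h,1)$, then (2) gives $V(\tau)=\Psi_\infty\varphi(\tau/h)$, where
$$\varphi(t)=\begin{cases}t/\sqrt3,&t\le2/\sqrt3,\\[2pt]1-\dfrac{4}{9t^2},&t>2/\sqrt3.\end{cases}$$
For the BBP channel with $K=2$, the covert rate is thus exactly $\varphi(2\tau)/2$ bits. For general $K$, concavity of $\Psi_{\rm b}$ gives
$$\Big(1-\frac1K\Big)\varphi\Big(\frac{\tau}{h_{K-1}}\Big)\le\frac{V_{\rm b}(\tau)}{\ln2}\le\Big(1-\frac1K\Big)\varphi(2\tau).$$
The table evaluates these brackets for $K=32$, the value used in [1]. The detector is binary symmetric with crossover probability $0.1$, so $\chi=64/9$, and $\delta=0.01$. Without the eavesdropper's echo, every entry would be zero.

| $\lim L/\sqrt n$ | 1 | 10 | 30 | 100 |
|---|---|---|---|---|
| Limiting covert rate (bits) | 0.057–0.060 | 0.576–0.594 | 0.923–0.927 | 0.964–0.965 |

For the array, a simple null need not be optimal. With $K=3$,
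$$\max_\phi G_1(\phi)=1,\qquad G_2(\phi)=\tfrac89\sin^4(\phi/2).$$
Mutual information is concave in the signal-to-noise ratio [19], so $C(8P/9)\ge\frac89C(P)$. Hence $\Psi_{\rm g}'(0)=4C(8P/9)$, whereas simple nulls alone give the slope $2C(P)$. When $\tau\to0$, the double null therefore improves the throughput by a factor of at least $16/9$. It gives up a little beamforming gain and halves the exposure needed for sensing.

## V. Conclusion

We determined the first-order covert throughput of two beampointing channels with feedback from the eavesdropper, for $n^\kappa\le L=o(n)$. Covertness permits a total exposure of order $\sqrt n$. Learning enough to use one block costs constant exposure when directions are quantized and echoes are noiseless, and exposure of order $\ln L$ for the Gaussian array. Balancing these quantities gives the thresholds $\sqrt n$ and $\sqrt n\ln n$, and the optimal timing of the probes gives formula (2). Fixed block lengths, multipath propagation and echoes that cannot be separated are not covered by these results.
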